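# How Much Can Weight Clipping Help? Sharp Competitive Ratios for Offline Learning of Linear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight clipping is the usual remedy for small propensity scores in offline policy learning. Liu et al. (2026) learn a linear policy by maximizing a clipped doubly robust estimator, with each policy's threshold chosen to minimize an estimate of its mean squared error. We ask how much this can gain over not clipping, and how far it can fall short of the best possible learner. We fix the covariate distribution and the propensity scores, and divide a learner's worst-case expected suboptimality by the minimax value on the same design. With $J$ treatments and $p\ge3$ covariates, including the intercept, the largest ratio over all designs and sample sizes has order exactly $J$ without clipping. With optimized clipping it has order exactly $\min\{J,(Jp)^{3/4}\}$. No logarithmic factors occur. Thus, for a bounded number of treatments, unclipped learning is minimax optimal up to a constant on every design, however weak the overlap. With many treatments, clipping can gain a factor of order $J$, but the optimized threshold improves the order of the worst-case ratio only when $p=o(J^{1/3})$.

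## 1. Introduction

Hospitals, retailers and public agencies often want to turn records of past decisions into a rule for future ones. The standard approach to this *offline policy learning* problem estimates the value of each candidate policy by reweighting the records, and then selects the policy with the largest estimate (Dudík et al. 2011, Kitagawa and Tetenov 2018, Athey and Wager 2021, Zhou et al. 2023).

A rarely assigned treatment receives a large weight, so a few records can make a poor policy look good. Liu et al. (2026) respond by discarding weights above a threshold. Each policy has its own threshold, which minimizes an empirical bound on its mean squared error (MSE). They call the resulting method Optimized Clipped Doubly Robust Learning (OCDRL). Their suboptimality bound improves on the classical bound for unclipped learning in its dependence on small propensities.

A comparison of two upper bounds does not show that one learner is better, or that either is close to optimal. For illustration, suppose a treatment is very rare in a subgroup of mass $q$. Its individual weights are huge, but their total contribution to the estimator has mean at most $q$. This is also the order of the bias from discarding them. If $J-1$ treatments are rare in the subgroup, the optimizer can instead pick from weights whose total contribution has mean of order $Jq$. This suggests that the benefit of clipping is governed by the number of treatments. We prove this for linear policies, and we determine how much of the benefit OCDRL can guarantee.

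### 1.1. Main Results and Contributions

A *design* consists of a covariate distribution and a propensity score. A learner's *competitive ratio* is the largest factor, over designs and sample sizes, by which its worst-case expected suboptimality exceeds the minimax value on the same design.

(a) **The exact cost of not clipping.** Unclipped doubly robust learning (DRL) has competitive ratio $\Theta(J)$. The upper bound needs no uniform overlap condition and no moment condition on the weights. In the matching example, a fixed clipping threshold gains the full factor $J$.

(b) **The exact ratio of optimized clipping.** OCDRL has competitive ratio $\Theta(\min\{J,(Jp)^{3/4}\})$. The exponent $3/4$ comes from the dependence of the threshold on the policy. A policy can raise its own threshold by using a rare treatment on a small subgroup, and then exploit large weights elsewhere.

(c) **An alternative without clipping.** Reweighting losses instead of rewards gives ratio $O(J^{3/4}\sqrt{\log J})$ in every dimension. This is of smaller order than the ratio of OCDRL when $J\to\infty$ and $p/(\log J)^{2/3}\to\infty$.

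### 1.2. Related Work

*Weight clipping and policy learning.* The estimator of Liu et al. (2026) builds on the SWITCH estimator of Wang et al. (2017). Ma et al. (2022) show that switching is minimax optimal for evaluating one policy in a multi-armed bandit. They also use a competitive ratio, to measure the cost of not knowing the propensities. The learning lower bounds of Kitagawa and Tetenov (2018) and Athey and Wager (2021) use specially constructed designs or policy classes. Jin et al. (2025) remove uniform overlap by pessimism. These results do not compare a learner with the optimum on each design.

The tendency of an optimizer to exploit importance weights, and its sensitivity to shifts of the reward, were described by Swaminathan and Joachims (2015). Reweighting losses is a familiar device from adversarial bandits. Our contribution in (c) is the ratio bound.

*Proof techniques.* We use the isotropic position of Barthe (1998) and Forster (2002), in the form given by Böröczky et al. (2015). Hopkins et al. (2020) and Diakonikolas et al. (2021) use it, together with subspace decompositions, to learn halfspaces. Our decomposition follows Fujishige's (1980) construction for polymatroids. Our minimax bound is a continuous form of Assouad's method. Our maximal inequality combines an offset term, as in Liang et al. (2015), with an enlarged ghost sample, as in Devroye (1982).

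## 2. Preliminaries on Offline Policy Learning

### 2.1. Data and Designs

We observe i.i.d. copies $(X^s,D_s,Y_s)$, $s\in[N]$, of a covariate vector $X\in\mathbb R^p$, a treatment $D\in[J]$ and a reward $Y$, where $J\ge2$. The first coordinate of $X$ equals one. Let $e(x,j)=\mathbb P(D=j\mid X=x)$ and $\mu(x,j)=\mathbb E[Y\mid X=x,D=j]$.

**Assumption 1.**

- (A) The treatment is independent of the potential outcomes given $X$.
- (B) The propensity score $e$ is known and positive.
- (C) The rewards lie in $[0,1]$.

Part (B) does not require a uniform lower bound. The *design* is $(\mathbb P_X,e)$, and the *reward law* is the conditional law of $Y$ given $(X,D)$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. We adopt the usual measurability conventions for suprema.

### 2.2. Linear Policies and Suboptimality

The class $\mathcal G$ consists of the policies $g(x)=\arg\max_j x^\top\beta^j$, with ties resolved toward the smallest index. Intercepts are free parameters, so our $p$ corresponds to $p+1$ in the dimension count of Liu et al. Define
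$$\Psi(g)=\mathbb E[\mu(X,g(X))],\qquad \mathcal L(\hat g)=\sup_{g\in\mathcal G}\Psi(g)-\Psi(\hat g).$$
For functions $f_1,\dots,f_J$, we write $f_g(x)=f_{g(x)}(x)$. The inverse propensity scores are $C_j(x)=1/e(x,j)$.

### 2.3. Reweighting-Based Learners

Let $\hat\mu$ be a reward model with values in $[0,1]$. It is fitted on separate data, so we regard it as fixed. Put
$$w_s=C_{D_s}(X^s),\qquad R_s=Y_s-\hat\mu(X^s,D_s),\qquad I_s(g)=\mathbf 1\{g(X^s)=D_s\}.$$
For $\tau\in[0,\infty]$, let $n(g,\tau)=\#\{s:C_g(X^s)>\tau\}$ and
$$\hat\Psi(g,\tau)=\frac1N\sum_{s}\Big[\hat\mu(X^s,g(X^s))+I_s(g)\,w_sR_s\mathbf 1\{w_s\le\tau\}\Big],$$
$$\theta(g,\tau)=n(g,\tau)^2+2\sum_s I_s(g)\,w_s^2\,\mathbf 1\{w_s\le\tau\}.$$
The function $\theta$ is $N^2$ times the MSE criterion of Liu et al.

**Definition 1 (DRL and OCDRL).** DRL maximizes $\hat\Psi(g,\infty)$ over $\mathcal G$. OCDRL maximizes $\hat\Psi(g,\hat\tau(g))$, where $\hat\tau(g)$ minimizes $\theta(g,\cdot)$. Ties in these optimization problems may be broken arbitrarily.

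Inverse propensity weighted learning is DRL with $\hat\mu\equiv0$. As in the statistical analysis of Liu et al., we study global maximizers.

## 3. Competitive Ratios: Formulation and Challenges

Fix a design. Let $\mathcal R_N^*$ be the infimum, over all learners, of the supremum of $\mathbb E\mathcal L(\hat g)$ over reward laws. These learners may know the design and may return nonlinear policies. For a learner $\mathsf A$ in Definition 1, let $\mathcal R_N(\mathsf A)$ be the supremum of $\mathbb E\mathcal L(\hat g)$ over reward laws and reward models.

**Definition 2 (Competitive Ratio).**
$$\Gamma_{\mathsf A}(J,p)=\sup_{N,\ \text{designs}}\ \frac{\mathcal R_N(\mathsf A)}{\mathcal R_N^*}.$$

The first challenge is that the VC dimension does not control this ratio, even with two treatments.

**Example 1.** Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on $[m]$, where $m\ge4$. Policy $g_0$ treats nobody, and policy $g_i$ treats $\{0,i\}$. This class has VC dimension one. The treatment propensity is $1/2$ at $0$ and $1/N$ elsewhere. Clipping at $\tau=2$ has expected suboptimality at most $1/m+o(1)$ under every reward law, as $N\to\infty$.

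Now let the reward be $1/2$ for untreated units at $0$, one for treated units outside $0$, and zero otherwise. With probability tending to $1-e^{-1/2}$, a treated unit is observed at some $i\ge1$. Unclipped learning with $\hat\mu\equiv0$ then values $g_i$ at one or more, values $g_0$ at about $1/4$, and loses at least $1/8$. The ratio is unbounded as $m$ grows.

We must therefore use the geometry of the full linear class. The second challenge is that a design may concentrate different rare treatments near different subspaces. To obtain the right power of $J$, the minimax lower bound must then involve many treatments at once.

## 4. A Benchmark for Each Design

We proceed in two steps.

**Step 1: Measure the reward perturbations that the data cannot resolve.**

**Definition 3 (Design Modulus).** Functions $\alpha_1,\dots,\alpha_J:\mathbb R^p\to[0,1]$ are *admissible* if
$$N\,\mathbb E\big[\alpha_j(X)^2e(X,j)\mathbf 1\{X\in V\}\big]\le\dim V$$
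for every $j$ and every linear subspace $V$. The modulus $\Omega=\Omega_N$ is the supremum of $\mathbb E[\alpha_g(X)]$ over admissible $\alpha$ and $g\in\mathcal G$.

Each treatment is allowed one unit of information per dimension, in every subspace. The constants $\alpha_j=N^{-1/2}$ are admissible, so $\Omega>0$.

**Proposition 1.** *On every design, $\mathcal R_N^*\gtrsim\Omega$.*

**Step 2: Find the level at which a weight becomes large.** This level depends on the subspaces that contain the covariate.

**Proposition 2.** *There are subspaces $\{0\}=V_0\subsetneq\dots\subsetneq V_r$ with $\mathbb P(X\in V_r)=1$, and numbers $t_1\ge\dots\ge t_r>0$, with the following properties. Put $S_i=V_i\setminus V_{i-1}$, $k_i=\dim V_i-\dim V_{i-1}$ and $t(x)=t_i$ on $S_i$. Define*
$$a_j(x)=\min\{1,C_j(x)/t(x)\},\qquad \bar a=\frac1J\sum_ja_j.$$
*Then:*

- *(A) $N\,\mathbb E[\bar a(X);X\in S_i]=k_it_i$ for every $i$;*
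- *(B) $\sum_ik_it_i=N\,\mathbb E\bar a\le11N\Omega$;*
- *(C) $\sup_{g\in\mathcal G}\mathbb E a_g\le\sqrt{3J}\,\Omega$.*

Part (B) resolves the second challenge. Its proof constructs a random linear policy that favors each treatment in the directions where that treatment's large weights are concentrated. The levels $t_i$ appear only in the analysis.

## 5. Statistical Properties

### 5.1. Upper Bounds on Every Design

**Theorem 1.** *For all $J\ge2$, $p\ge1$ and $N\ge1$, and on every design,*
$$\mathcal R_N(\mathrm{DRL})\lesssim J\,\Omega,\qquad \mathcal R_N(\mathrm{OCDRL})\lesssim\min\{J,(Jp)^{3/4}\}\,\Omega.$$

By Proposition 1, both learners are minimax optimal up to a constant when $J$ is bounded. This includes designs on which the unclipped estimator has infinite variance. Giving the benchmark another $N$ observations, to account for those used to fit $\hat\mu$, changes only the constants, because $\Omega_{2N}\ge\Omega_N/\sqrt2$.

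### 5.2. Matching Lower Bounds

**Theorem 2.** *There are absolute constants $J_0$ and $c>0$ such that the following hold for $J\ge J_0$, $p\ge3$ and all $N$ sufficiently large in terms of $J$ and $p$.*

- *(A) On some design, clipping at $\tau=J$ has worst-case expected suboptimality $O(1/J)$, whereas DRL has $\mathbb E\mathcal L(\hat g)\ge c$ under some reward law.*
- *(B) On some design, $\mathcal R_N^*\lesssim J^{-1}+(Jp)^{-3/4}$, whereas OCDRL has $\mathbb E\mathcal L(\hat g)\ge c$ under some reward law.*

*Both failures occur with $\hat\mu\equiv0$, and also with the exact model $\hat\mu=\mu$.*

The mechanism in (B) is a *decoy*: a covariate value at which one rare treatment, of weight $w$, is observed about $m$ times. The decoy adds only $\sqrt m\,w/N$ to the minimax suboptimality. For a policy that uses this treatment there, however, clipping at a level below $w$ has an estimated bias of $mw/N$. The MSE criterion will keep about $m^2$ observations of weight $w$ elsewhere to avoid this bias. A linear policy can collect on the order of $Jp$ favorable observations. Taking $m^2\asymp Jp$ gives the ratio $m^2/\sqrt m\asymp(Jp)^{3/4}$.

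**Corollary 1.** *For all $J\ge2$ and $p\ge3$,*
$$\Gamma_{\mathrm{DRL}}(J,p)\asymp J,\qquad \Gamma_{\mathrm{OCDRL}}(J,p)\asymp\min\{J,(Jp)^{3/4}\}.$$

The upper bounds follow from Proposition 1 and Theorem 1. The lower bounds follow from Theorem 2 when $J\ge J_0$, and from $\Gamma\ge1$ otherwise.

### 5.3. Reweighting Losses

The failures in Theorem 2 rely on large positive residual terms. With $\hat\mu\equiv1$ there are none.

**Proposition 3.** *On every design and under every reward law, DRL with $\hat\mu\equiv1$ satisfies*
$$\mathbb E\mathcal L(\hat g)\lesssim J^{3/4}\sqrt{\log J}\ \mathcal R_N^*.$$

This learner has no threshold, so its optimization problem has a single level.

## 6. Concluding Remarks

For linear policies, the largest possible gain from weight clipping has the order of the number of treatments. Choosing each policy's threshold by its estimated MSE gives competitive ratio of order $\min\{J,(Jp)^{3/4}\}$, because the optimizer can influence the threshold.

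These statements concern expected suboptimality in the worst case over reward laws. They do not limit gains in tail probabilities or gains on particular instances, such as those with an accurate reward model. Our constants are not optimized, so the results are also compatible with the improvements in the experiments of Liu et al. We have not determined whether the exponent in Proposition 3 is sharp.

## References

Athey S, Wager S (2021) Policy learning with observational data. *Econometrica* 89(1).

Barthe F (1998) On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134.

Böröczky KJ, Lutwak E, Yang D, Zhang G (2015) Affine images of isotropic measures. *J. Differential Geom.* 99(3).

Devroye L (1982) Bounds for the uniform deviation of empirical measures. *J. Multivariate Anal.* 12.

Diakonikolas I, Kane DM, Tzamos C (2021) Forster decomposition and learning halfspaces with noise. arXiv:2107.05582.

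Dudík M, Langford J, Li L (2011) Doubly robust policy evaluation and learning. *ICML*.

Forster J (2002) A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65(4).

Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5(2).

Hopkins M, Kane DM, Lovett S, Mahajan G (2020) Point location and active learning. arXiv:2004.11380.

Jin Y, Ren Z, Yang Z, Wang Z (2025) Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. *Ann. Statist.* 53.

Kitagawa T, Tetenov A (2018) Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86(2).

Liang T, Rakhlin A, Sridharan K (2015) Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Liu J, Qin H, Liu J, Chou MC, Pang JS (2026) Offline policy learning with weight clipping and Heaviside composite optimization. arXiv:2601.12117.

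Ma C, Zhu B, Jiao J, Wainwright MJ (2022) Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory* 68(8).

Swaminathan A, Joachims T (2015) The self-normalized estimator for counterfactual learning. *NeurIPS*.

van der Vaart AW, Wellner JA (1996) *Weak Convergence and Empirical Processes* (Springer).

Wang YX, Agarwal A, Dudík M (2017) Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*.

Zhou Z, Athey S, Wager S (2023) Offline multi-action policy learning: Generalization and optimization. *Oper. Res.* 71(1).

# Appendices

## A. Proofs of Statements in Section 4

### A.1. Proof of Proposition 1

Fix an admissible $\alpha$ and a policy $g\in\mathcal G$ with coefficients $\beta^j$. Let $S$ contain the $\lfloor J/2\rfloor$ treatments with the largest values of $\mathbb E[\alpha_j;g(X)=j]$. Then
$$\mathbb E[\alpha_g;g(X)\in S]\ge\tfrac13\mathbb E\alpha_g.$$
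Give each $j\in S$ a distinct partner $j'\notin S$. By Lemma 4 in Appendix D, there are invertible matrices $A_j$ such that $u_j(x)=A_jx/\|A_jx\|$ satisfies
$$N\,\mathbb E\big[\alpha_j^2\,e(X,j)\,u_ju_j^\top\big]\preceq2I.\tag{1}$$

*The prior.* Draw independent $\xi_j\sim N(0,I_p)$ for $j\in S$. Let $\phi(z)=\max\{-1,\min\{z,1\}\}$, and set
$$\mu_\xi(x,j)=\tfrac12+\tfrac1{40}\,\alpha_j(x)\,\phi(\xi_j^\top u_j(x))\quad\text{if }j=g(x)\in S.$$
In all other cases set $\mu_\xi(x,j)=1/2$. Add independent noise with density $f(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$.

*Linear policies approach the pointwise optimum.* For $\varepsilon>0$ and $j\in S$, give $j'$ the score $x^\top\beta^j-\varepsilon j$. Give $j$ that score plus $\varepsilon^2\xi_j^\top A_jx$. If $J$ is odd, give the remaining treatment the score of some partner minus one.

Suppose $g(x)=j\in S$ and $\varepsilon$ is small enough. This policy then selects $j$ at $x$ if $\xi_j^\top u_j(x)>0$, and selects $j'$ if $\xi_j^\top u_j(x)<0$. At all other $x$, every treatment has mean $1/2$. By dominated convergence, $\sup_{\mathcal G}\Psi=\mathbb E\max_j\mu_\xi(X,j)$.

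Consider $x$ with $j=g(x)\in S$, and put $Z=\xi_j^\top u_j(x)$. By the preceding identity, a learner loses $\alpha_j(x)|\phi(Z)|/40$ at $x$ whenever $\mathbf 1\{\hat g(x)=j\}\ne\mathbf 1\{Z>0\}$, and its loss is nonnegative everywhere.

*The sign of $Z$ cannot be learned.* We have $\int((\sqrt f)')^2=4\pi^2$, and hence
$$\int\Big(\sqrt{f(y-a)}-\sqrt{f(y-b)}\Big)^2dy\le4\pi^2(a-b)^2.$$
The squared Hellinger distance is subadditive over independent observations and dominates the squared total variation distance. Since $\phi$ is 1-Lipschitz, (1) shows that moving $\xi_j$ by at most $2$ changes the law of the sample by at most $\sqrt{32}\,\pi/40<1/2$ in total variation.

Reflect $\xi_j$ in the hyperplane orthogonal to $u_j(x)$. This preserves the prior, changes $Z$ to $-Z$, and moves $\xi_j$ by $2|Z|$. When $0<|Z|\le1$, the error probabilities before and after reflection therefore sum to at least $1/2$. Since $Z$ is standard normal, the Bayes suboptimality is at least
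$$\tfrac1{160}\,\mathbb E\big[|Z|;|Z|\le1\big]\cdot\tfrac13\mathbb E\alpha_g.$$
Taking the supremum over $\alpha$ and $g$ finishes the proof. ∎

### A.2. Proof of Proposition 2

*Construction and (A).* For $t>0$, define the finite measure
$$\nu_t(B)=\frac N{Jt}\sum_j\mathbb E\big[\min\{1,C_j/t\};X\in B\big].$$
It has the same null sets as $\mathbb P_X$. For $s<t$, it satisfies $(t/s)\nu_t\le\nu_s\le(t/s)^2\nu_t$. Given $V_{i-1}$ with $\mathbb P(X\in V_{i-1})<1$, put
$$F_i(t)=\max_{W\supsetneq V_{i-1}}\frac{\nu_t(W\setminus V_{i-1})}{\dim W-\dim V_{i-1}}.$$
The maximum over subspaces is attained, because the mass of a subspace is upper semicontinuous on each compact Grassmannian. By the scaling inequalities, $F_i$ decreases continuously and strictly from $\infty$ to $0$.

Define $t_i$ by $F_i(t_i)=1$, and let $V_i$ be a maximizer at $t_i$. Then $\nu_{t_i}(S_i)=k_i$, which is (A). For $W\supset V_i$, subtraction gives $\nu_{t_i}(W\setminus V_i)\le\dim W-\dim V_i$. Hence $t_{i+1}\le t_i$. The construction stops after at most $p$ steps.

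*An admissible family and (C).* Let $d\lambda_j=N\,a_j(x)\,t(x)^{-1}d\mathbb P_X$ and $\lambda=J^{-1}\sum_j\lambda_j$. On $S_i$ we have $\lambda=\nu_{t_i}$. For a subspace $V$, use $F_i(t_i)=1$ with $W=(V\cap V_i)+V_{i-1}$ to get
$$\lambda(V\cap S_i)\le\dim(V\cap V_i)-\dim(V\cap V_{i-1}).$$
Summing over $i$ gives $\lambda(V)\le\dim V$. Lemma 4 provides $u(x)=Ax/\|Ax\|$ such that the matrices $H_j=\int uu^\top d\lambda_j$ satisfy $\sum_jH_j\preceq2JI$. Define
$$\sigma_j(x)^2=1+u(x)^\top H_ju(x),\qquad\alpha_j=a_j/\sigma_j.$$
Then $\sum_j\sigma_j^2\le3J$. In particular, $\sigma_j\le\sqrt{3J}$ and $\sum_j\sigma_j\le\sqrt3J$.

To check admissibility, fix $j$ and $V$. The matrix $H=\int_Vuu^\top d\lambda_j$ satisfies $H\preceq H_j$ and has rank at most $\dim V$. For $\lambda_j$-almost every $x\in V$, the unit vector $u(x)$ lies in the range of $H$. Writing $H^+$ for the pseudoinverse, Cauchy–Schwarz gives
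$$1\le(u^\top Hu)(u^\top H^+u)\le\sigma_j^2\,u^\top H^+u.$$
Since $a_j(x)e(x,j)\le1/t(x)$, we obtain
$$N\,\mathbb E[\alpha_j^2e(X,j);X\in V]\le\int_V\sigma_j^{-2}d\lambda_j\le\operatorname{tr}(H^+H)\le\dim V.$$
Thus $\alpha$ is admissible, and $\mathbb Ea_g\le\sqrt{3J}\,\mathbb E\alpha_g\le\sqrt{3J}\,\Omega$.

*A random policy and (B).* Take independent $\xi_j\sim N(0,I_p)$ and standard exponential variables $E_j$. Let $g$ be the linear policy with scores
$$\xi_j^\top(I+H_j)^{1/2}Ax\,/\,E_j.$$
At a fixed $x$, these scores equal $\|Ax\|\sigma_jZ_j/E_j$, with independent standard normal $Z_j$. Given the $Z_i$, a treatment $j$ with $Z_j>0$ wins with probability $\sigma_jZ_j/\sum_i\sigma_i(Z_i)_+$. This is the usual formula for the minimum of independent exponential variables.

Restrict to $Z_j\ge1$ and apply Jensen's inequality to the other $Z_i$, using $\mathbb E(Z_i)_+\le1$. This gives
$$\mathbb P(g(x)=j)\ge\mathbb P(Z_j\ge1)\,\frac{\sigma_j}{\sum_i\sigma_i}\ge\frac{\sigma_j}{11J}.$$
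Averaging $\mathbb E\alpha_g\le\Omega$ over the random policy yields $\mathbb E\bar a\le11\Omega$. Together with (A), this proves (B). ∎

## B. Proofs of Statements in Section 5

### B.1. Proof of Theorem 1

**Additional notation.** Attach an independent Rademacher sign $\epsilon$ to each observation, and write $Z=(X,D,Y,\epsilon)$. Let $P$ be its law and $P_N$ the empirical law. Write $w=C_D(X)$, $R=Y-\hat\mu(X,D)$ and
$$A(g,\tau)=\{g(X)=D,\ w\le\tau\}.$$
The *pattern* of $(g,\tau)$ at $x$ is $(g(x),\mathbf 1\{C_g(x)\le\tau\})$. Together with $D$, the pattern at $X$ determines membership in $A(g,\tau)$.

The next two lemmas are proved in Appendix C. In both, $W$ is a subspace of dimension at most $k$, where $k\ge1$, and $d=Jk$.

**Lemma 1.** *Let $\nu$ be a finite measure on $W$, and let $0<\varepsilon\le1$. There is a set $\mathcal N$ of pairs $(g,\tau)$ with $\log|\mathcal N|\lesssim d\log(J/\varepsilon)$ such that every pair has the same pattern as some member of $\mathcal N$ outside a set of measure at most $\varepsilon^2\nu(W)$.*

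**Lemma 2.** *Suppose that $h(Z)$ vanishes when $X\notin W$, that $|h|\le t$, and that $N\,Ph^2\le Jd\,t^2$. For $\sqrt2\le\kappa\le\sqrt J$,*
$$\mathbb E\sup_{A=A(g,\tau)}\Big\{|(P_N-P)(h\mathbf 1_A)|-\frac\kappa tP(h^2\mathbf 1_A)\Big\}\lesssim\frac{d\,t}N\cdot\frac{\log J}{\log\kappa}.$$

The choice $\kappa=\sqrt J$ removes the logarithm. Proposition 2(C) will pay for the resulting offset.

**Step 1: The weighted empirical process.**

**Lemma 3.** *For every function $\rho(Z)$ with $|\rho|\le1$,*
$$\mathbb E\sup_{g,\tau}\big|(P_N-P)(w\rho\mathbf 1_{A(g,\tau)})\big|\lesssim J\Omega.$$

*Proof.* We use the objects of Proposition 2. The terms with $w>t(X)$ contribute at most
$$2\,\mathbb E[w;w>t(X)]=2\sum_j\mathbb P(C_j>t(X))\le2J\,\mathbb E\bar a\le22J\Omega.$$

For $l\ge0$, let $B_l$ be the union of the $S_i$ with $2^{l-1}<\dim V_i\le2^l$, omitting empty groups. Then $B_l$ lies in a subspace of dimension at most $2^l$. Let $T_l$ be the largest value of $t(x)$ on $B_l$.

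Let $s_1\ge s_2\ge\cdots$ list each $t_i$ exactly $k_i$ times, followed by zeros. Then $T_0\le s_1$, and $T_l\le s_{2^{l-1}}$ for $l\ge1$. By Cauchy condensation,
$$\sum_l2^lT_l\le5\sum_ik_it_i\le55N\Omega.\tag{2}$$

Put $h_l=w\rho\,\mathbf 1\{w\le t(X),X\in B_l\}$. On $B_l$ we have $C_j\mathbf 1\{C_j\le t(X)\}\le T_la_j$. With Proposition 2(A), this gives
$$|h_l|\le T_l,\qquad N\,Ph_l^2\le J2^lT_l^2,\qquad P(h_l^2\mathbf 1_{A(g,\tau)})\le T_l\,\mathbb E[a_g;X\in B_l].\tag{3}$$
Apply Lemma 2 with $k=2^l$ and $\kappa=\sqrt J$. It gives random variables $U_l$ with $\mathbb EU_l\lesssim J2^lT_l/N$ such that, for all $(g,\tau)$,
$$|(P_N-P)(h_l\mathbf 1_{A(g,\tau)})|\le U_l+\sqrt J\,\mathbb E[a_g;X\in B_l].$$
Sum over $l$ before taking the supremum. By (2) and Proposition 2(C), the expected supremum is at most a constant times $J\Omega+\sqrt J\sqrt{3J}\,\Omega$. ∎

**Step 2: The bound $J\Omega$ for both learners.** Define
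$$\Delta_1=\sup_g|(P_N-P)\hat\mu(X,g(X))|,\qquad\Delta_2=\sup_{g,\tau}\big|n(g,\tau)/N-\mathbb P(C_g>\tau)\big|.$$
For fixed $(g,\tau)$, the bias of $\hat\Psi(g,\tau)$ is at most $\mathbb P(C_g>\tau)$ in absolute value. Hence, simultaneously for all $(g,\tau)$,
$$|\hat\Psi(g,\tau)-\Psi(g)|\le\Delta_1+\Delta_2+\frac{n(g,\tau)}N+\big|(P_N-P)(wR\mathbf 1_{A(g,\tau)})\big|.\tag{4}$$

For a function $\rho$ of $(X,D)$, we have
$$\mathbb E[w\rho\mathbf 1_{A(g,\tau)}\mid X]=\rho(X,g(X))\mathbf 1\{C_g\le\tau\}.$$
Conditional Jensen's inequality and Lemma 3, with $\rho=\hat\mu$ and $\rho=1$, give $\mathbb E\Delta_1+\mathbb E\Delta_2\lesssim J\Omega$. Lemma 3 with $\rho=R$ controls the last term of (4).

For DRL, $n(g,\infty)=0$. For OCDRL, minimality of $\hat\tau(g)$ and Khintchine's inequality give
$$n(g,\hat\tau(g))\le\theta(g,\infty)^{1/2}\lesssim\mathbb E_\epsilon\Big|\sum_s\epsilon_sI_s(g)w_s\Big|.$$
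Lemma 3 with $\rho=\epsilon$ now shows that $\mathbb E\sup_gn(g,\hat\tau(g))\lesssim NJ\Omega$. The suboptimality of a maximizer is at most twice the uniform estimation error. Both learners therefore have expected suboptimality $O(J\Omega)$.

**Step 3: The bound $(Jp)^{3/4}\Omega$ for OCDRL.** We may assume $p\le J^{1/3}$, since otherwise Step 2 suffices. We may also assume $\Omega<1/2$, since $\mathcal L\le1$. In this step, put
$$d=Jp,\qquad\gamma=d^{1/4},\qquad t=N\Omega,\qquad t'=t/\gamma.$$

We first claim that
$$N\,\mathbb E\min\{C_g,t\}\le t^2\quad\text{for all }g\in\mathcal G.\tag{5}$$
Suppose that the left side equals $vt^2$ for some $g$ and some $v>1$. Let $\alpha_j=v^{-1/2}\min\{1,C_j/t\}\mathbf 1\{g(x)=j\}$. Then $N\,\mathbb E[\alpha_j^2e(X,j)]\le1$, so $\alpha$ is admissible because $X\ne0$. But $\mathbb E\alpha_g=\sqrt v\,t/N>\Omega$, a contradiction.

At each $x$, at least half of the treatments have $C_j(x)\ge J/2$. Averaging (5) over the constant policies gives $t^2\ge(N/2)\min\{J/2,t\}$. Since $t<N/2$, it follows that $t^2\ge NJ/4$.

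Symmetrization and Lemmas 1 and 5 give $\mathbb E\Delta_i\lesssim\sqrt{d\log J/N}$ for $i=1,2$. The Efron–Stein inequality gives $\operatorname{Var}\Delta_i\le1/N$. Thus
$$N(\mathbb E\Delta_i^2)^{1/2}\lesssim\sqrt{Nd\log J}\lesssim t\sqrt{p\log J}\lesssim\gamma t,\tag{6}$$
where the last step uses $p\log^2J\lesssim J$. By (5), $N\,\mathbb P(C_g>t')\le t^2/t'=\gamma t$. Hence $n^*=\sup_gn(g,t')$ satisfies $\mathbb E(n^*)^2\lesssim\gamma^2t^2$.

Let $\bar w=\min\{w,t'\}$. By (5),
$$N\,P(\bar w^2\mathbf 1_{A(g,\infty)})\le N\,\mathbb E\min\{C_g,t'\}\le t^2.$$
Summing over the constant policies gives $N\,P\bar w^2\le Jt^2\le Jd\,t'^2$. Lemma 2 therefore applies at level $t'$ to every $h$ with $|h|\le\bar w$. Taking $\kappa=\sqrt J\le\gamma^2$, we get
$$N\,\mathbb E\sup_A|(P_N-P)(h\mathbf 1_A)|\lesssim d\,t'+\sqrt J\,t^2/t'\lesssim\gamma^3t.\tag{7}$$

Let $\Delta_3$ be the supremum in (7) for $h=wR\mathbf 1\{w\le t'\}$. Applying (7) also to $h=\bar w^2/t'$ shows that $U=\sup_g\sum_sI_s(g)\bar w_s^2$ satisfies
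$$\mathbb EU\lesssim t^2+t'\gamma^3t\lesssim\gamma^2t^2.$$
Put $Q=(n^*)^2+2U$. Then $\mathbb EQ\lesssim\gamma^2t^2$, and
$$\theta(g,\hat\tau(g))\le\theta(g,t')\le Q\quad\text{for every }g.$$

Let $\tau_g=\min\{\hat\tau(g),t'\}$. In either case $n(g,\tau_g)\le\sqrt Q$, so (4) gives
$$|\hat\Psi(g,\tau_g)-\Psi(g)|\le\Delta_1+\Delta_2+\Delta_3+\sqrt Q/N.$$
The weights retained above $t'$ contribute
$$N\,|\hat\Psi(g,\hat\tau(g))-\hat\Psi(g,\tau_g)|\le\frac1{t'}\sum_sI_s(g)w_s^2\mathbf 1\{w_s\le\hat\tau(g)\}\le\frac Q{2t'}.$$
Combining these two bounds with (6) and (7), the expected uniform error is $O(\gamma^3t/N)=O(d^{3/4}\Omega)$. ∎

### B.2. Proof of Theorem 2

**The design.** Put $k=J-1$, $L=\lfloor(p-1)/2\rfloor$, $M=Lk\asymp Jp$ and $K=1200$. Choose $J_0$ so that $K/k+3K/\sqrt M\le1/100$ whenever $J\ge J_0$.

Let $\mathbf e_1,\dots,\mathbf e_L$ be the standard basis of $\mathbb R^L$. The support consists of a decoy $x_*=(0,0,1)\in\mathbb R^{2L+1}$ and $L$ blocks of points
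$$x_{b,z}=(\mathbf e_b,\ z\mathbf e_b,\ 0),\qquad b\in[L],\quad z\in\{0,\dots,k+1\}.$$
Padding with a zero coordinate if needed, and making an invertible linear change of coordinates, places these points in $\mathbb R^p$ with first coordinate one. Scores can be chosen independently across the blocks and the decoy. Within a block they are arbitrary affine functions of $z$.

Let $w_*=KN/M$. The masses and propensities are as follows.

- Each *interior point*, with $z\in[k]$, has mass $K/(kM)$. Treatments $1,\dots,k$ each have propensity $1/w_*$, and treatment $J$ has the rest. The interior points have total mass $K/k$.
- The decoy has mass $q=0$ in part (A) and $q=3K/\sqrt M$ in part (B). Treatment $1$ has propensity $1/w_*$, and the others share the rest equally.
- The $2L$ *endpoints*, with $z\in\{0,k+1\}$, share the remaining mass equally. Their propensities are uniform.

Call an observation *rare* if its weight is $w_*$. We let $N\to\infty$ with $J$ and $p$ fixed. For large $N$, we have $w_*>J$ and all other weights are at most $J$.

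**A good learner.** Use $\hat\mu\equiv0$, delete the rare interior terms from $\hat\Psi(g,\infty)$, and maximize. Under any reward law, deletion causes bias at most $K/k$. The rare decoy term has standard deviation at most $\sqrt{qw_*/N}$, which equals $\sqrt3KM^{-3/4}$ in part (B). The other terms have bounded weights and finitely many patterns, so their expected uniform error is $o(1)$, uniformly over reward laws.

This proves the upper bound in (B). When $q=0$, the learner clips at $\tau=J$, and the same argument gives the upper bound in (A) for every $\hat\mu$.

**A hard reward law.** Let $\mu=3/4$ for treatment $J$ at the endpoints, and $\mu=1/2$ otherwise. Let $Y=\mu\pm1/4$ with equal probabilities. The constant policy $J$ is optimal at every point. Fix any $\hat\mu$ with $0\le\hat\mu\le\mu$, and write
$$\hat\Psi(g,\tau)=\Lambda(g,\tau)+\frac KM\mathbf 1\{\tau\ge w_*\}\sum_{s\text{ rare}}I_s(g)R_s.$$
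The term $\Lambda(g,\tau)$ is an average of bounded variables with mean in $[0,1]$, and it has finitely many patterns. With probability tending to one, $-1\le\Lambda(g,\tau)\le2$ for all $(g,\tau)$.

The rare counts converge jointly to independent Poisson variables. The mean is $1/k$ for each pair of an interior point and a treatment $j\le k$. So the count $T_b$ in block $b$ has mean $k$. The decoy count $T_*$ has mean at most $3\sqrt M$.

Call $(b,j)\in[L]\times[k]$ *favorable* if the following hold:

- treatment $j$ is observed exactly once in the interior of block $b$;
- this observation has noise $+1/4$;
- no other rare observation occurs at the same point.

In the limit, this has probability $\frac12e^{-(2k-1)/k}>1/15$. The number $G$ of favorable pairs is at most $M$, so $\mathbb P(G\ge M/30)\ge1/30$ in the limit. Also in the limit, Markov's inequality gives
$$\mathbb P\Big(\sum_bT_b^2>400Lk^2\Big)\le\frac1{200},\qquad\mathbb P(T_*>M/K)\le\frac1{100}.$$
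For large $N$, the bound on $\Lambda$ and the inequalities
$$G\ge M/30,\qquad\sum_bT_b^2\le400Lk^2,\qquad T_*\le M/K\tag{8}$$
therefore hold together with probability at least $1/60$. We work on this event.

**A policy with an inflated estimate.** In a block, let $z_j$ be the location of the observation of each favorable treatment $j$. These locations are distinct. Give each such $j$ the score $2z_jz-z_j^2$, and give all other treatments very negative scores. The policy then selects $j$ at $z_j$. In blocks without a favorable pair select $J$, and at the decoy select treatment $1$.

The resulting $g^\circ\in\mathcal G$ matches exactly $G+T_*$ rare observations. In part (B), we have
$$\min_{\tau<w_*}\frac{\theta(g^\circ,\tau)}{N^2}\ge q^2-o_P(1)=\frac{9K^2}M-o_P(1),$$
whereas
$$\frac{\theta(g^\circ,w_*)}{N^2}\le\frac{2J^2}N+\frac{2K^2}{M^2}(G+T_*)\le\frac{4K^2}M+o(1).$$
Outside an event of vanishing probability, OCDRL therefore does not clip $g^\circ$. DRL never clips. Each favorable observation has $R_s\ge1/4$, so in either part the objective value of $g^\circ$ is at least
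$$-1+\frac KM\Big(\frac G4-T_*\Big)\ge8.$$

**Every maximizer is poor.** Suppose that $g$ selects a treatment other than $J$ at some interior point in exactly $m$ blocks. By (8) and Cauchy–Schwarz, its estimate at any threshold is at most
$$2+\frac KM\Big(T_*+\sqrt{400mLk^2}\Big)\le3+20K\sqrt{m/L}.$$
A maximizer therefore has $m/L\ge(4K)^{-2}$.

Within a block, the set of $z$ at which a linear policy selects $J$ is an interval. In each of these $m$ blocks, the maximizer thus fails to select $J$ at one of the endpoints. Each endpoint has mass at least $0.99/(2L)$, and the loss there is $1/4$. So $\mathcal L(\hat g)$ exceeds a positive absolute constant with probability at least $1/60-o(1)$. ∎

### B.3. Proof of Proposition 3

Put $\ell=1-Y\in[0,1]$ and $A_g=A(g,\infty)$. The estimator is unbiased for each fixed policy, so $\sup_g\Psi(g)\le\mathbb E\hat\Psi(\hat g,\infty)$. Hence
$$\mathbb E\mathcal L(\hat g)\le\mathbb E\sup_g\{\hat\Psi(g,\infty)-\Psi(g)\}=\mathbb E\sup_g(P-P_N)(w\ell\mathbf 1_{A_g}).$$

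Let $1\le K\le\sqrt J$, and let $t(x)$ be as in Proposition 2. Since $w\ell\ge0$, the terms with $w>t(X)/K$ contribute at most
$$\mathbb P(C_g>t(X)/K)\le K\,\mathbb Ea_g.$$

For the other terms, use the sets $B_l$ from Lemma 3 and put $h_l=w\ell\,\mathbf 1\{w\le t(X)/K,X\in B_l\}$. These functions satisfy (3) and $|h_l|\le T_l/K$. Since $K^2\le J$, Lemma 2 applies at level $T_l/K$, and we take $\kappa=\sqrt2$. Summing over $l$, and using (2) and Proposition 2(C), gives
$$\mathbb E\mathcal L(\hat g)\lesssim K\sup_g\mathbb Ea_g+\frac{J\log J}{KN}\sum_l2^lT_l\lesssim\Big(K\sqrt J+\frac{J\log J}K\Big)\Omega.$$
Choose $K=\max\{1,J^{1/4}\sqrt{\log J}\}$ and apply Proposition 1. ∎

## C. Proofs of Auxiliary Lemmas

### C.1. Proof of Lemma 1

On $n\ge d$ points of $W$, a policy is determined by the signs of at most $nJ^2$ linear forms in at most $d$ parameters. An arrangement of $m\ge d$ hyperplanes in $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom mi\le(2em/d)^d$ faces. Given the treatments, the threshold produces at most $n+1\le(2n/d)^d$ patterns. The total number of patterns is thus at most $(4eJ^2n^2/d^2)^d$.

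Normalize $\nu$ to be a probability measure. Consider $H$ pairs $(g,\tau)$, any two of which differ on a set of measure more than $\varepsilon^2$. By a union bound, $n=\lceil2\varepsilon^{-2}\log H\rceil$ independent points from $\nu$ distinguish all of them with positive probability.

Put $y=(\log H)/d$. If $y\ge1$, then $d\le n\le3dy/\varepsilon^2$, and the pattern count gives
$$y\le\log(36eJ^2y^2/\varepsilon^4).$$
Hence $y\lesssim\log(J/\varepsilon)$, which also holds when $y<1$. A maximal family of this kind is the required set $\mathcal N$. ∎

### C.2. Proof of Lemma 2

By scaling, assume $t=1$. Write $f_A=h\mathbf 1_A$ and $m=J^2$. Generate i.i.d. copies $Z_{s,i}$ for $s\in[N]$ and $i\in[m]$. Obtain the sample by selecting one entry $Z_s$ from each row, independently and uniformly. Define
$$S(f)=\sum_sf(Z_s),\qquad T(f)=\frac1m\sum_{s,i}f(Z_{s,i}),\qquad S'(f)=\frac{mT(f)-S(f)}{m-1}.$$

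*Reduction to the array.* The variable $S'(f)$ uses only unselected entries. Its conditional mean given the sample is $N\,Pf$. Moreover,
$$S-S'=\tfrac m{m-1}(S-T),\qquad S'(f_A^2)\ge\tfrac m{m-1}\big\{T(f_A^2)-S(h^2)/m\big\}.$$
By Jensen's inequality, $N$ times the expectation in the lemma is at most
$$\frac m{m-1}\Big[\mathbb E\sup_A\big\{|(S-T)(f_A)|-\kappa T(f_A^2)\big\}+\frac{\kappa N\,Ph^2}m\Big].\tag{9}$$
The last term in the brackets is at most $d$.

Condition on the array. Let $\nu(B)=\sum_{s,i}(h^2\mathbf 1_B)(Z_{s,i})$, and let $\sigma^2$ be the total mass of $\nu$. Then $\mathbb E\sigma^2\le J^3d$. Equip the sets $A(g,\tau)$ with the distance $\nu(A\triangle A')^{1/2}$.

Apply Lemma 1 to the covariate marginal of $\nu$. The logarithm of the covering number at radius $r\sigma$ is $O(d\log(J/r))$ for $0<r\le1$. Take a net $\mathcal N$ of radius $J^{-2}\sigma$, so that $\log|\mathcal N|\lesssim d\log J$.

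*The net.* Put $\lambda=\log\kappa$. For $|y|\le1$,
$$e^{\lambda y}-1-\lambda y\le(e^\lambda-1-\lambda)y^2\le\lambda\kappa y^2.$$
Independence of the selections therefore gives
$$\mathbb E\exp\big(\lambda\{\pm(S-T)(f_A)-\kappa T(f_A^2)\}\big)\le1.$$
The expected maximum over $\mathcal N$ and the two signs is at most $\log(2|\mathcal N|)/\lambda\lesssim d\log J/\log\kappa$.

*The remainder.* Moving $A$ to its nearest net point changes $\kappa T(f_A^2)$ by at most $\kappa J^{-4}\sigma^2/m$. This has expectation at most $d$.

By Hoeffding's lemma, $(S-T)(f_A-f_{A'})$ is conditionally sub-Gaussian with variance proxy
$$\sum_s\max_i(f_A-f_{A'})^2(Z_{s,i})\le\nu(A\triangle A').$$
By Lemma 5, the largest increment over distances at most $J^{-2}\sigma$ has conditional mean at most a constant times
$$\sigma\int_0^{J^{-2}}\sqrt{d\log(J/r)}\,dr\lesssim\sigma J^{-2}\sqrt{d\log J}.$$
Its expectation is $O(d\sqrt{\log J/J})=O(d)$. Substituting these bounds into (9) proves the lemma. ∎

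## D. Supporting Results

We use the following case of the characterization of Böröczky et al. (2015). Let $\nu$ be a Borel measure of mass $p$ on the unit sphere of $\mathbb R^p$, with $\nu(V)<\dim V$ for all subspaces with $0<\dim V<p$. Then there is an invertible matrix $A$ such that $u(x)=Ax/\|Ax\|$ satisfies $\int uu^\top d\nu=I$.

**Lemma 4.** *Let $\lambda$ be a Borel measure on $\mathbb R^p\setminus\{0\}$ with $\lambda(V)\le\dim V$ for every subspace $V$. Then $\int uu^\top d\lambda\preceq2I$ for $u(x)=Ax/\|Ax\|$ and some invertible $A$.*

*Proof.* The case $p=1$ is immediate. Otherwise, project $\lambda/2$ radially onto the sphere and add the uniform measure of mass $p-\lambda(\mathbb R^p)/2$. The sum satisfies the hypothesis above. ∎

**Lemma 5 (van der Vaart and Wellner 1996, Corollary 2.2.8).** *Let $(G_a)$ be a separable process with sub-Gaussian increments for a semimetric $\varrho$. Let $\mathcal D(r)$ be the $r$-packing number of its index set. For every $\delta>0$,*
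$$\mathbb E\sup_{\varrho(a,b)\le\delta}|G_a-G_b|\lesssim\int_0^\delta\sqrt{\log\mathcal D(r)}\,dr.$$
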